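# The feasibility threshold of $l_1$ minimization in sparse linear discriminant analysis and its applications in tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

The two-stage linear discriminant analysis (TLDA) of Wang, Cao and Miao selects features by a linear program whose constraints cannot always be met. This work determines the smallest tuning parameter $\lambda_*$ at which they can. For standardized features, a sufficiently sparse discriminant direction and any well-conditioned correlation matrix, the program becomes feasible when the true direction violates $(1+o(1))n/e$ of its constraints. The formula for $\lambda_*$ persists when latent factors of arbitrary strength are added. We prove that the solution is consistent all the way down to $\lambda_*$, and we find the exact exponent of its excess misclassification rate between $\lambda_*$ and the range covered by existing theory. An explicit multiple of $\lambda_*$ attains the optimal rate without cross-validation, and it also succeeds in factor models where existing adaptive programs return zero.

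## 1. Introduction

In gene expression studies the number of features $p$ is far larger than the sample size $n$, and linear discriminant analysis (LDA) has to be regularized. Cai and Liu (2011) proposed the linear programming discriminant (LPD), which minimizes $|\beta|_1$ subject to $|S_n\beta-(\bar X_1-\bar X_2)|_\infty\le\lambda$. Wang, Cao and Miao (2013) keep the largest coordinates of the solution and refit LDA on them, which gives TLDA. Both papers take $\lambda$ so large that the true direction satisfies all the constraints. In practice $\lambda$ is cross-validated, and TLDA then reduces it by the factor $\sqrt{4/5}$.

The program is modeled on the Dantzig selector (Candès and Tao, 2007), which is feasible for every $\lambda\ge0$. Here, however, $\bar X_1-\bar X_2$ does not lie in the range of $S_n$, so there is no solution below a random level $\lambda_*$. We ask where this level is, and how the method behaves between $\lambda_*$ and the level required by the theory.

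The latter level depends on the unknown Mahalanobis distance. Cai and Zhang (2019) estimate this distance by a preliminary program (AdaLDA), and Fang et al. (2023) include it as an optimization variable (PANDA). Both methods attain the minimax rate when the covariance eigenvalues are bounded. Their analyses also rest on making the true direction feasible.

The closest earlier results concern minimum $l_1$ norm interpolation, which is dual to our feasibility problem. The idea of reading a noise level from the norm of an interpolator is due to Chatterjee (2015). For isotropic Gaussian regression, Wang, Donhauser and Yang (2022) expanded this norm to second order. Through duality, their expansion corresponds to our constant $1/e$ in the case of identity covariance and no signal. Koehler et al. (2021) bounded the norm for general covariances by splitting off a low-rank part, a device we also use. Their bounds involve the expected maximum over all $p$ features, which does not capture the factor $\log(p/n)$ below.

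In this work we locate $\lambda_*$ to second order and show that it is unaffected by well-conditioned correlations or by latent factors. We then analyze the solution on the whole feasible range, including the part where the true direction violates many constraints.

Section 2 states the results, and Section 3 applies them to the tuning of TLDA. Section 4 discusses an extension and the limitations. The proofs are collected in the Appendix.

## 2. Methods

We observe independent samples of sizes $n_1,n_2$ from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$. Let $n=n_1+n_2$, and let $S_n$ be the pooled covariance matrix with divisor $n$. Write
$$\delta=\mu_1-\mu_2,\quad \hat\delta=\bar X_1-\bar X_2,\quad \beta_0=\Sigma^{-1}\delta,\quad \Delta_p=\delta^T\Sigma^{-1}\delta/4.$$
Fisher's rule has misclassification rate $R=\Phi(-\Delta_p^{1/2})$. Let $\mathcal A$ be the support of $\beta_0$, $p_0=|\mathcal A|\ge1$, and $c_p=\min_{j\in\mathcal A}|(\beta_0)_j|$. Besides the $l_q$ norms $|b|_q$, we use $\|b\|=(b^T\Sigma b)^{1/2}$ and $\|b\|_S=(b^TS_nb)^{1/2}$.

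The first stage of TLDA is
$$\hat\beta^\lambda\in\arg\min\{|\beta|_1:\ |S_n\beta-\hat\delta|_\infty\le\lambda\}.\tag{1}$$
Let $R_\lambda$ be the conditional misclassification rate of the LPD rule $I\{(X-\hat\mu_a)^T\hat\beta^\lambda>0\}$, where $\hat\mu_a=(\bar X_1+\bar X_2)/2$. The second stage applies LDA to the set $\mathcal A^*$ of the $p_0$ largest $|\hat\beta_j^\lambda|$, and has rate $R_{\mathcal A^*}$.

Program (1) is feasible if and only if $\lambda\ge\lambda_*$, where
$$\lambda_*=\min_\beta|S_n\beta-\hat\delta|_\infty.$$
This is itself a linear program, with no tuning parameter.

**Proposition 2.1.** *We have $\lambda_*=\max\{b^T\hat\delta: S_nb=0,\ |b|_1\le1\}$. If $p>n-2$, then $\lambda_*>0$ almost surely.*

Thus $2/\lambda_*$ is the smallest $l_1$ norm of the slope of an affine function that equals $1$ on the first sample and $-1$ on the second.

The threshold turns out to be governed by the Mahalanobis distance from a point $x$ to the cube $[-t,t]^p$,
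$$\mathcal D_\Sigma(x,t)=\min\{\|b\|:|x-\Sigma b|_\infty\le t\}=\max_{\|b\|\le1}\{x^Tb-t|b|_1\}.\tag{2}$$
For a normal vector and a large cube, the correlations do not affect this distance. Put $\nu(t)=E(|N(0,1)|-t)_+^2$, so that $\nu(t)\sim4\Phi(-t)/t^2$ as $t\to\infty$.

**Proposition 2.2.** *Let $\Psi$ be a $p\times p$ correlation matrix with eigenvalues in $[c_0^{-1},c_0]$, and let $G\sim N_p(0,\Psi)$. As $t\to\infty$, uniformly in $p$ and $\Psi$,*
$$d(t)^2:=E\,\mathcal D_\Psi(G,t)^2=(1+o(1))\,p\,\nu(t).$$

We consider covariance matrices
$$\Sigma=\omega^2\Psi+\Lambda,\tag{3}$$
where $\Psi$ is as in Proposition 2.2, $\omega>0$, and $\Lambda$ is positive semidefinite of rank $r\ge0$. None of these is known, and the sizes of $\omega$ and $\Lambda$ are unrestricted. The remaining conditions are
$$L=\log\frac pn\to\infty,\quad \epsilon_n^2=\frac{(p_0+r)\log p}{n}\to0,\quad c_0^{-1}\le\frac{n_1}{n_2}\le c_0,\quad\Delta_p\ge c_0^{-1}.\tag{4}$$
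Define $\sigma_n$ and $t_n$ by
$$\sigma_n^2=\frac1{n_1}+\frac1{n_2}+\frac{4\Delta_p}{n},\qquad 2p\,\Phi(-t_n)=\frac ne,$$
so that $t_n^2\sim2L$. The letters $C,c$ denote positive constants that do not depend on $n$. Our main result locates the threshold.

**Theorem 2.1.** *Assume (3) and (4). For every fixed $\eta>0$, with probability $1-O(p^{-2})$,*
$$\left|\frac{\lambda_*}{\omega\sigma_nt_n}-1\right|\le\frac\eta L+C\epsilon_n.\tag{5}$$
*If also $r=0$ and $L\epsilon_n\to0$, then, in probability,*
$$\frac1n\,\#\{j:|(S_n\beta_0-\hat\delta)_j|>\lambda_*\}\to\frac1e.\tag{6}$$

In particular, $\lambda_*$ grows with $\Delta_p$: better separated classes make the program harder to satisfy.

*Remark 2.1.* The following heuristic, which the proof does not use, explains the constant. Suppose that $\beta_0$ violates $x_0n$ constraints. Moving $\beta$ so as to repair $xn$ constraints inflates the variance of the other residuals by a factor $1+x/L$. This multiplies the number of violations by $e^x$. The repair closes up when $x=x_0e^x$, which has a solution exactly when $x_0\le1/e$.

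Next we study the solution on the feasible range.

**Theorem 2.2.** *Assume (3) and (4), and fix $C_0\ge1$ and $\eta\in(0,1)$. With probability $1-O(p^{-2})$, the following hold simultaneously for all $\lambda=\kappa\lambda_*$ with $1\le\kappa\le C_0\sqrt{(\log p)/L}$ and all solutions of (1).*

*(a) $\|\hat\beta^\lambda-\beta_0\|^2\le C\Delta_p\{\kappa^2-1+\epsilon_n+(\log L)/L\}$, where $C$ does not depend on $\eta$.*

*(b) $\|\hat\beta^\lambda-\beta_0\|^2\le C_\eta\Delta_p\{\epsilon_n^2+(n/p)^{(1-\eta)\kappa^2-1}\}$.*

*(c) If $B$ denotes either right-hand side and $B\le c$, then $R_\lambda/R-1\le CB$.*

Use (a) for $\kappa^2\le1/(1-2\eta)$ and (b) otherwise, and let $\eta\downarrow0$. This shows that
$$\sup_\lambda\|\hat\beta^\lambda-\beta_0\|^2/\Delta_p\to0\quad\text{in probability}\tag{7}$$
over the range of the theorem. Consistency therefore needs no lower bound on $\lambda$ other than the existence of a solution. The exponent in (b) is exact.

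**Theorem 2.3.** *Assume (3) and (4), and let $\Delta_p$ be bounded. Suppose that $\lambda/\lambda_*\to\kappa\in(1,\infty)$ in probability, and that $\epsilon_n^2\le(n/p)^{\kappa^2-1+\eta_0}$ for some $\eta_0>0$. Then*
$$R_\lambda-R=(n/p)^{\kappa^2-1+o_P(1)}.$$

A related loss for an undertuned Lasso is the noise barrier of Bellec (2018). These results suggest the following choice of $\lambda$, where $\kappa_0>1$ is any fixed number:
$$\hat\lambda=\kappa_0\,\lambda_*\sqrt{\frac{\log p}{\log(p/n)}}.\tag{8}$$

**Theorem 2.4.** *Assume (3) and (4), and use $\lambda=\hat\lambda$.*

*(a) With probability $1-O(p^{-2})$, $\|\hat\beta^{\hat\lambda}-\beta_0\|^2\le C\Delta_p(p_0+r)(\log p)/n$.*

*(b) If $\omega^2c_p^2/(\Delta_p\epsilon_n^2)\to\infty$, then $P(\mathcal A^*=\mathcal A)=1-O(p^{-2})$. If further $\Delta_pp_0/n\to0$, then $R_{\mathcal A^*}/R-1=O_P(\Delta_pp_0/n)$.*

*Remark 2.2.* For $r=0$, the rate in (a) is the minimax rate of Cai and Zhang (2019). The new point is that (8) adapts to $\Delta_p$, $\omega$ and an arbitrary $\Lambda$ without estimating the factors or their number. The selection theorem of Wang, Cao and Miao (2013) requires bounded eigenvalues, a tuning parameter that depends on $\Delta_p$, and $c_p^2\gg\Delta_pp_0\sqrt{(\log p)/n}$. Kolar and Liu (2015) allow smaller $c_p$ than (b) does, under an irrepresentable condition that we do not impose.

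## 3. Applications

We first make the constant in the usual choice $\lambda=C\sqrt{\Delta_p(\log p)/n}$ explicit. Take $n_1=n_2$, $\omega=1$, fixed $p_0,r,\Delta_p$, and $p=n^\gamma$ with $\gamma>1$. Write $C^2=8x(1+1/\Delta_p)$. Theorems 2.1–2.3 give three regimes.

| Range of $x$ | Behavior of program (1) |
|---|---|
| $x<1-1/\gamma$ | infeasible with probability tending to one |
| $1-1/\gamma<x<1$ | $R_\lambda-R=p^{1-x+o_P(1)}/n$ |
| $x>1$ | $R_\lambda-R=O_P((\log p)/n)$ |

Second, consider the factor $\sqrt{4/5}$ in TLDA. It lowers a value that was tried only on training folds, so it could make the final program infeasible. A first-order formula for $\lambda_*$ cannot decide whether it does.

Let $\lambda_*'$ be the threshold for a training set with four fifths of each class, and suppose $L\epsilon_n\to0$. On this set $\sigma_n^2$ is multiplied by $5/4$, and $t_{4n/5}^2-t_n^2\to2\log(5/4)$. Hence (5) gives
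$$\frac{\sqrt{4/5}\,\lambda_*'}{\lambda_*}=1+\frac{\log(5/4)+o_P(1)}{2L}.$$
With probability tending to one, every value feasible on the training folds therefore remains feasible after the adjustment. No smaller constant factor has this property.

Third, the two covariance models simulated by Wang, Cao and Miao (2013) have the form (3). The model $\Sigma_{ij}=0.8^{|i-j|}$ has $\omega=1$ and $r=0$. The model with all correlations $1/2$, which violates their eigenvalue condition, has $\omega^2=1/2$, $\Psi=I$ and $r=1$. With their five fixed nonzero coefficients and under (4), it follows from (7) that TLDA selects $\mathcal A$ with probability tending to one, even at $\lambda=\lambda_*$.

Finally, we compare (8) with the existing adaptive methods. Let
$$\Sigma=\omega^2I+(1-\omega^2)\mathbf 1\mathbf 1^T,\qquad\delta=\omega(e_1-e_2),\qquad\omega=o\big(\sqrt{(\log p)/n}\big).$$
Then $\beta_0=(e_1-e_2)/\omega$, $\Delta_p=1/2$, and $|\hat\delta|_\infty=o_P(\sqrt{(\log p)/n})$. AdaLDA and PANDA use tolerances at least of order $\sqrt{(S_n)_{jj}(\log p)/n}$. With probability tending to one, $\beta=0$ is feasible for them, and they return it. By Theorem 2.4, TLDA with (8) finds both features and has excess misclassification rate $O_P(1/n)$.

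## 4. Discussions

The feasibility threshold estimates the noise level $\omega\sigma_n$ up to a known factor. It also keeps the program away from tuning parameters so small that it would be inconsistent.

Formula (5) has a further use. Its proof is uniform in the variance of $\hat\delta$, which may therefore be sent to zero. Take $\hat\delta=\delta=e_j$, and suppose that each column of $\Sigma^{-1}$ has at most $p_0$ nonzero entries. Under (3) and the first two conditions of (4), uniformly in $j$,
$$\min_\beta|S_n\beta-e_j|_\infty=\omega\,t_n\sqrt{(\Sigma^{-1})_{jj}/n}\ \{1+o_P(1/L)+O_P(\epsilon_n)\}.$$
This is the feasibility threshold for the constraints of CLIME (Cai, Liu and Luo, 2011) and of the debiasing program of Javanmard and Montanari (2014).

Our results are asymptotic, and we report no numerical experiments. They assume normality and equal variances outside the factor part. When $r=0$, Theorem 2.1 extends to arbitrary variances after sample standardization, which rescales each constraint by $1+O(\epsilon_n)$ relative to exact standardization. As in the original theory of TLDA, the second stage takes $p_0$ as known. We do not claim that the rate in Theorem 2.2(a) is sharp at $\kappa=1$, and it remains open whether Theorem 2.4(b) holds at $\lambda_*$ itself.

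## Appendix A: Proofs

### A.1. Proofs of Propositions 2.1 and 2.2

The number $\lambda_*$ is the $l_\infty$ distance from $\hat\delta$ to the range of $S_n$, so the formula in Proposition 2.1 is linear programming duality. If $p>n-2$, this range is a proper subspace independent of $\hat\delta$, which has a density. Hence $\lambda_*>0$ almost surely.

For Proposition 2.2, note that $\sum_i\Psi_{ij}^2\le c_0$, and $|\Psi_{ij}|\le1-1/c_0$ for $i\ne j$. Put
$$q=\Phi(-t),\qquad b_j=\operatorname{sign}(G_j)(|G_j|-t)_+,\qquad y=(\Psi-I)b.$$
Fix $\theta\in(0,1)$ with $\theta^2>1-1/(2c_0)$. We claim that, uniformly in $j$,
$$Ey_j^6\le Cq,\qquad E\,y_j^2I(|G_j|>\theta t)\le Cq^{1+c}.\tag{9}$$

As a function of $\Psi^{-1/2}G$, the centered variable $y_j$ has squared gradient at most
$$c_0\sum_{i\ne j}\Psi_{ij}^2I(|G_i|>t).$$
This is bounded by $c_0^2$ and has mean at most $2c_0^2q$. The Gaussian Poincaré inequality $E|f-Ef|^6\le CE|\nabla f|_2^6$ (Pisier, 1986) gives the first bound.

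For the second, condition on $G_j=x$ and let $\pi_i=P(|G_i|>t\mid G_j=x)$. The conditional covariance of $G$ is at most $c_0I$, so the ordinary Poincaré inequality gives
$$\operatorname{Var}(y_j\mid x)\le c_0\sum_{i\ne j}\Psi_{ij}^2\pi_i.$$
The mean of a soft-thresholded normal variable is an odd function of its location. Its derivative is the exceedance probability, which increases with the absolute location. Thus $|E(b_i\mid x)|\le|\Psi_{ij}x|\pi_i$, and
$$E(y_j^2\mid x)\le c_0(1+x^2)\sum_{i\ne j}\Psi_{ij}^2\pi_i.$$
Considering the four sums $\pm G_i\pm G_j$, we also have
$$P(|G_i|>\theta t,\ |G_j|>\theta t)\le4\exp\{-\theta^2t^2/(2-c_0^{-1})\}\le Cq^{1+2c}.$$
Hölder's inequality absorbs the factor $1+G_j^2$, which proves (9).

By (9) and the Cauchy–Schwarz inequality, $Eb_jy_j=o(\nu(t))$. Hence $Eb^T\Psi b=(1+o(1))p\nu(t)$. The lower bound now follows from (2), since
$$\mathcal D_\Psi(G,t)^2\ge2(G^Tb-t|b|_1)-b^T\Psi b=2|b|_2^2-b^T\Psi b.$$

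For the upper bound, write $G-\Psi b=(G-b)-y$ and set $w_j=(|(G-\Psi b)_j|-t)_+$. Then $w_j\le|y_j|$, and $w_j=0$ unless $|G_j|>\theta t$ or $|y_j|>(1-\theta)t$. By (9),
$$Ew_j^2\le Cq^{1+c}+Cq/t^4=o(\nu(t)).$$
The triangle inequality $\mathcal D_\Psi(G,t)\le(b^T\Psi b)^{1/2}+c_0^{1/2}|w|_2$ completes the proof. ∎

### A.2. Preliminary results

Divide the data by $\omega$, so that $\omega=1$. Then divide $\delta,\hat\delta,\beta_0,\hat\beta^\lambda$ and $\lambda$ by $\sigma_n$, leaving $S_n$ unchanged. In these units,
$$S_n=Z^TZ/n,\qquad\hat\delta=\delta+ag,\qquad a^2+K^2/n=1,\qquad K=\|\beta_0\|,$$
where $a>0$, and $g$ and the $n-2$ rows of $Z$ are independent $N_p(0,\Sigma)$ vectors. The last two conditions in (4) give $n\sigma_n^2\asymp\Delta_p$ and $K^2\asymp n$. They are not used for (5).

We write $\epsilon=\epsilon_n$ and $\mathcal D=\mathcal D_\Sigma$, and "w.h.p." means with probability $1-O(p^{-2})$. For all $x,b$ and $t\ge0$,
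$$|b_{\mathcal A}|_1\le\sqrt{c_0p_0}\,\|b\|,\qquad|x^Tb|\le t|b|_1+\mathcal D(x,t)\|b\|.\tag{10}$$

We use the following comparison theorem (Gordon, 1988; Thrampoulidis, Oymak and Hassibi, 2015). Let $\Gamma$ have independent $N_p(0,\Sigma)$ rows. Let $G\sim N_p(0,\Sigma)$ and a standard normal vector $H$ be independent. For compact sets $V,U$ and continuous $f$, put
$$F=\min_{v\in V}\max_{b\in U}\{v^T\Gamma b+f(v,b)\},$$
$$\tilde F=\min_{v\in V}\max_{b\in U}\{|v|_2G^Tb+\|b\|H^Tv+f(v,b)\}.$$

**(G1)** $P(F<x)\le2P(\tilde F\le x)$. The same holds when the minimum is over $b$ and the maximum is over $v$.

**(G2)** If $V,U$ are convex and $f$ is convex–concave, then $P(F>x)\le2P(\tilde F\ge x)$.

**Lemma A.1.** *If $G\sim N_p(0,\Sigma)$, then w.h.p.*
$$\sup_{t\ge0}|\mathcal D(G,t)-d(t)|\le C\epsilon\sqrt n,\qquad|\beta_0^TG|\le CK\sqrt{\log p}.$$

*Proof.* The second statement is a normal tail bound. For the first, write $\Lambda=WW^T$ and $G=G_\Psi+W\zeta$, with independent $G_\Psi\sim N_p(0,\Psi)$ and $\zeta\sim N_r(0,I)$. Then
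$$\inf_{y\in\operatorname{range}W}\mathcal D_\Psi(G_\Psi+y,t)\le\mathcal D(G,t)\le\mathcal D_\Psi(G_\Psi,t)+|\zeta|_2.$$
The right inequality follows from the maximum in (2). For the left, take the minimizer $b$ in (2) and $y=W(\zeta-W^Tb)$.

For fixed $(y,t)$, the variable $\mathcal D_\Psi(G_\Psi+y,t)$ is a 1-Lipschitz function of a standard normal vector. Its mean is convex and even in $y$. The mean is therefore smallest at $y=0$, where it is within $1$ of $d(t)$.

By monotonicity it suffices to treat $t\le p$, because $d(p)\le1$ for large $p$. We may also assume $|y|_2\le p^2$. Otherwise, on the event $|G_\Psi|_2\le p$, the distance exceeds $d(0)=\sqrt p$. All these functions are $C\sqrt p$-Lipschitz in $(y,t)$. Gaussian concentration on a net of size $p^{C(r+1)}$ gives the error $C\sqrt{(r+1)\log p}\le C\epsilon\sqrt n$, which also bounds $|\zeta|_2$ w.h.p. ∎

**Lemma A.2.** *Let $\bar t^{\,2}=t_n^2-2$ and $\underline t^2=t_n^2-4\log L$. Then $d(t_n)^2=o(n)$, $d(\underline t)^2/n\to\infty$, and*
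$$\min_{t\ge0}\left\{\frac{t^2}{t_n^2}+\frac{d(t)^2}n\right\}=1+o(1/L).$$
*The expression in braces also equals $1+o(1/L)$ at $t=\bar t$.*

*Proof.* By the definition of $t_n$, $p\nu(t_n)\sim2n/(et_n^2)$. The function
$$\nu(t)e^{t^2/2}=\sqrt{2/\pi}\int_0^\infty u^2e^{-tu-u^2/2}\,du$$
is decreasing. For $t\in[t_n/2,t_n]$, write $t^2=t_n^2-2x$. Proposition 2.2 gives, uniformly,
$$d(t)^2/n\ge(2/t_n^2)\,e^{x-1-o(1)}\ge(2/t_n^2)(x-o(1)),$$
with asymptotic equality throughout at $x=1$. Taking $x=2\log L$ in the first inequality gives the claim on $\underline t$. The lower bound on the minimum is trivial for $t>t_n$. For $t<t_n/2$ it follows from $d(t)\ge d(\underline t)$. ∎

The signal enters as follows. For $s\ge0$, a vector $b$ is admissible in the minimum (2) for $x$ if and only if $b+s\beta_0$ is admissible for $x+s\delta$. Every such $b$ satisfies $|\beta_0^T\Sigma b|\le|\beta_0^Tx|+t|\beta_0|_1$. Expanding $\|b+s\beta_0\|^2$ gives
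$$\left|\mathcal D(x+s\delta,t)^2-\mathcal D(x,t)^2-s^2K^2\right|\le2s\left(|\beta_0^Tx|+t|\beta_0|_1\right).\tag{11}$$

Finally, let $z=\hat\delta-S_n\beta_0$ and $\chi=|Z\beta_0|_2/K$, so that $\chi^2\sim\chi^2_{n-2}$. Given $Z\beta_0$, the vector $S_n\beta_0$ is normal with mean $(\chi^2/n)\delta$ and covariance $(K\chi/n)^2(\Sigma-\delta\delta^T/K^2)$. Adding and subtracting an independent normal multiple of $\delta$ yields
$$\delta-S_n\beta_0=(K\chi/n)G'+\xi\delta,\qquad z=\hat\sigma G+\xi\delta.\tag{12}$$
Here $G$ and $G'$ each have law $N_p(0,\Sigma)$, $\hat\sigma^2=a^2+K^2\chi^2/n^2$, and $\xi=O_P(n^{-1/2})$. W.h.p., $|\xi|+|\hat\sigma-1|\le C\epsilon$. By Lemma A.1, w.h.p.,
$$\sup_{t\ge0}|\mathcal D(z,t)-\hat\sigma d(t/\hat\sigma)|\le C\epsilon\sqrt n,\qquad|\beta_0^Tz|\le CK\epsilon\sqrt n.\tag{13}$$

### A.3. Proof of Theorem 2.1

*Lower bound.* Let $\Gamma$ have first row $g^T$, followed by the rows of $Z$. Parametrize a closed unit hemisphere by $v=(as,-u)$ with $0\le s\le1/a$. Then $\Gamma^Tv+s\delta=s\hat\delta-Z^Tu$.

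For a continuous function $\tau(s)\ge0$, apply (G1) with $x=1$, $U=\{b:\|b\|=1\}$ and $f=s\delta^Tb-\tau(s)|b|_1$. W.h.p., $-H^Tv\le\sqrt{n(1-a^2s^2)}+C\epsilon\sqrt n$ for all $v$. Therefore
$$\begin{aligned}&P\{\exists v:\ |s\hat\delta-Z^Tu|_\infty\le\tau(s)\}\\&\quad\le2P\left\{\exists s:\ \mathcal D(G+s\delta,\tau(s))\le\sqrt{n(1-a^2s^2)}+C\epsilon\sqrt n\right\}+O(p^{-2}).\end{aligned}\tag{14}$$

Fix a nonrandom $\lambda\le t_n$ and take $\tau(s)=s\lambda$. If some $\beta$ is feasible at $\lambda$, the first event in (14) occurs with $s=(a^2+|Z\beta/n|_2^2)^{-1/2}$ and $u=sZ\beta/n$.

Suppose that the second event occurs and that $G$ satisfies Lemma A.1. The right side of (11) is at most $C\epsilon n(1+s^2)$. Since $a^2+K^2/n=1$,
$$\mathcal D(G,s\lambda)^2/n+s^2\le1+C\epsilon(1+s^2).$$
This forces $s\le2$, and then $d(s\lambda)^2/n+s^2\le1+C\epsilon$. By Lemma A.2, $s\lambda\ge\underline t$, so $s\ge1/2$. The same lemma gives
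$$s^2(1-\lambda^2/t_n^2)\le o(1/L)+C\epsilon.$$
This is impossible if $\lambda^2/t_n^2=1-\eta/L-C'\epsilon$ with $C'$ large. Hence this $\lambda$ is infeasible w.h.p.

*Upper bound.* Let $\lambda^2/t_n^2=1+\eta/L+C'\epsilon$. Put $s=\bar t/\lambda$, so that $s<1$ and $s\to1$, and let $\varrho=(s^{-2}-a^2)^{1/2}$. Given $\hat\delta$, consider
$$F=\min_{|u|_2\le\varrho}\max_{\|b\|\le1}\{u^TZb+\hat\delta^Tb-\lambda|b|_1\}.$$
If $F=0$, the program is feasible, because $S_n$ and $Z^T$ have the same range.

Taking $u=-\varrho H/|H|_2$ shows that $\tilde F\le0$ whenever $\mathcal D(\hat\delta+\varrho G,\lambda)\le\varrho|H|_2$. The vector $s(\hat\delta+\varrho G)$ has the law of $G+s\delta$. Thus (G2), with $x\downarrow0$, gives
$$P(F>0)\le2P\{\mathcal D(G+s\delta,\bar t)^2>(1-a^2s^2)|H|_2^2\}.$$
By (11) and Lemmas A.1 and A.2, w.h.p.,
$$\begin{aligned}\mathcal D(G+s\delta,\bar t)^2/n&\le1-\bar t^{\,2}/t_n^2+s^2K^2/n+o(1/L)+C\epsilon\\&=1-a^2s^2-s^2(\eta/L+C'\epsilon)+o(1/L)+C\epsilon.\end{aligned}$$
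Also $|H|_2^2/n\ge1-C\epsilon$ w.h.p. For large $C'$ we get $P(F>0)=O(p^{-2})$, which proves (5).

*The number of violations.* Let $r=0$ and $L\epsilon\to0$. In (12), $|\xi\delta|_2^2\le C\epsilon^2n$ w.h.p., so only $o(n)$ coordinates of $\xi\delta$ exceed $1/L$ in absolute value. By (5),
$$(\lambda_*\pm1/L)/\hat\sigma=t_n+o_P(1/t_n).$$
For fixed $x$, the count $\#\{j:|G_j|>t_n+x/t_n\}$ has mean $(1+o(1))ne^{-1-x}$. The indicators are even functions, so their Hermite expansions bound their correlations by $\Psi_{ij}^2$. The variance of the count is therefore $O(n)$. Chebyshev's inequality and monotonicity in $x$ prove (6). ∎

### A.4. Proof of Theorem 2.2

*Two uniform inequalities.* Take $\tau(s)=\underline t$ in (14). By (11) and the two lemmas, w.h.p. and uniformly in $s$,
$$\mathcal D(G+s\delta,\underline t)^2\ge\mathcal D(G,\underline t)^2+s^2K^2-CsK\epsilon\sqrt n\ge\mathcal D(G,\underline t)^2-C\epsilon^2n\gg n.$$
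By homogeneity, w.h.p.,
$$|s\hat\delta-Z^Tu|_\infty\ge\underline t\,(a^2s^2+|u|_2^2)^{1/2}\quad\text{for all }s\ge0\text{ and all }u.\tag{15}$$

Next, (G1) shows that w.h.p.
$$\min_{\|b\|=1}\{|Zb|_2+t_n|b|_1\}\ge\sqrt n-d(t_n)-C\epsilon\sqrt n.$$
The Sudakov–Fernique inequality and Gaussian concentration show that w.h.p.
$$\max_{\|b\|=1}\{|Zb|_2-t_n|b|_1\}\le\sqrt n+d(t_n)+C\epsilon\sqrt n.$$
Hence
$$\big|\|b\|_S-\|b\|\big|\le o(1)\|b\|+t_n|b|_1/\sqrt n\quad\text{for all }b.\tag{16}$$

We work on the event where (5) holds with $\eta=1$, where (13), (15) and (16) hold, and where $\beta_0^T\hat\delta$ and $\|\beta_0\|_S^2$ are within $C\epsilon n$ of $K^2$. There $t_n/2\le\lambda\le C\sqrt{\log p}$. Put $h=\hat\beta^\lambda-\beta_0$. By (10), every $b$ satisfies
$$|\beta_0+b|_1-|\beta_0|_1\ge|b|_1-2\sqrt{c_0p_0}\,\|b\|.\tag{17}$$

*Part (a).* We first use the quotient argument of Wojtaszczyk (2010). Inequality (15) with $s=0$ says that the image of the unit $l_1$ ball under $Z$ contains the Euclidean ball of radius $\underline t$. So there is $h'$ with $Zh'=Zh$ and $|h'|_1\le\sqrt n\|h\|_S/\underline t$.

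The vector $\beta_0+h'$ is feasible. The minimality of $|\hat\beta^\lambda|_1$ and (17) give $|h|_1\le|h'|_1+2\sqrt{c_0p_0}\|h\|$. Inserting this in (16), we obtain
$$\|h\|\le3\|h\|_S,\qquad t_n|h|_1\le2\sqrt n\,\|h\|_S.\tag{18}$$

Now take $s=1$ and $u=Z\hat\beta^\lambda/n$ in (15). This gives $a^2+\|\hat\beta^\lambda\|_S^2/n\le\lambda^2/\underline t^2$. Feasibility also gives
$$\beta_0^TS_n\hat\beta^\lambda\ge\beta_0^T\hat\delta-\lambda|\beta_0|_1\ge K^2-C\epsilon n.$$
Expanding $\|h\|_S^2$ and using (5),
$$\|h\|_S^2/n\le\lambda^2/\underline t^2-a^2-K^2/n+C\epsilon\le C\{\kappa^2-1+\epsilon+(\log L)/L\}.$$
Together with (18), this is (a) in the original units.

*Part (b).* If $(1-\eta)\kappa^2\le1$, the claim follows from (a). Otherwise put
$$m=\mathcal D(z,(1-\eta/3)\lambda)+2\lambda\sqrt{c_0p_0}.$$
We have $d(t)^2\le c_0p\nu(t)\le c_0pe^{-t^2/2}$ and $\lambda^2=(2+o(1))\kappa^2L$. Hence (13) gives, uniformly in $\kappa$,
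$$m^2\le Cn\{\epsilon^2+(n/p)^{(1-3\eta/4)\kappa^2-1}\}=o(n).\tag{19}$$

Since $\beta_0$ need not be feasible, we construct a feasible point near it. Because $\lambda>\lambda_*$, the function $\frac12\|\beta\|_S^2-\hat\delta^T\beta+\lambda|\beta|_1$ is coercive. Let $\beta_0+\tilde h$ be a minimizer. Its optimality condition makes it feasible for (1). Comparing its value with that of $\beta_0$, and using (10) and (17),
$$\tfrac12\|\tilde h\|_S^2+(\eta/3)\lambda|\tilde h|_1\le m\|\tilde h\|.$$
By (16) and (19), $\|\tilde h\|_S\ge\|\tilde h\|/2$. Thus $\|\tilde h\|\le8m$ and $\lambda|\tilde h|_1\le C_\eta m^2$.

The minimality of $|\hat\beta^\lambda|_1$ and (17) now give $\lambda|h|_1\le C_\eta m^2+m\|h\|$. Also
$$\|h\|_S^2=h^T(S_nh-z)+h^Tz\le2\lambda|h|_1+m\|h\|.$$
With (18), these imply
$$\|h\|+\|h\|_S\le C_\eta m,\qquad\lambda|h|_1\le C_\eta m^2,\tag{20}$$
which proves (b).

*Part (c).* Let $\alpha$ be the angle between $\hat\beta^\lambda$ and $\beta_0$ in the $\Sigma$ inner product. Let $\iota=(\hat\mu_a-E\hat\mu_a)^T\hat\beta^\lambda/\|\hat\beta^\lambda\|$. Then
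$$R_\lambda=\tfrac12\sum_\pm\Phi\big(-\Delta_p^{1/2}\cos\alpha\pm\iota\big).\tag{21}$$
The vector $\hat\mu_a-E\hat\mu_a$ is an $O(n^{-1/2})$ multiple of an $N_p(0,\Sigma)$ vector. Lemma A.1, (10) and (18) therefore give, w.h.p.,
$$\alpha^2+\iota^2\le C(\epsilon^2+\|h\|_S^2/n)\quad\text{whenever }\|h\|\le K/2.$$
The proofs of (a) and (b) bound $\|h\|_S$, so $\Delta_p(\alpha^2+\iota^2)\le CB$.

Within $\Delta_p^{-1/2}$ of $\Delta_p^{1/2}$, the normal density is at most $C\Delta_p^{1/2}R$. In the Taylor expansion of (21), the terms linear in $\iota$ cancel. Hence
$$R_\lambda/R-1\le C\Delta_p(\alpha^2+\iota^2)\tag{22}$$
when the right side is small. This proves (c). ∎

### A.5. Proof of Theorem 2.3

The upper bound follows from Theorem 2.2, since $\eta$ is arbitrary. For the lower bound, all $o(\cdot)$ terms are in probability. Put $m_0=\mathcal D(z,\lambda)$. Proposition 2.2, (13) and the assumption on $\epsilon$ give
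$$m_0^2=n\,e^{-(\kappa^2-1)L+o(L)}.$$
In particular, for some $c>0$ and with probability tending to one,
$$m_0/\sqrt n\le e^{-cL},\qquad\epsilon\sqrt n/m_0\le e^{-cL}.\tag{23}$$

Let $m_0b$ be the minimizer in (2) for $(z,\lambda)$. Then $\|b\|=1$ and $z^Tb-\lambda|b|_1=m_0$. By (10), $(\eta/3)\lambda|b|_1\le m$. Letting $\eta\downarrow0$ in (19) and (20), we obtain
$$\lambda|b|_1+\|h\|\le m_0e^{o(L)},\qquad\lambda|h|_1\le m_0^2e^{o(L)}.\tag{24}$$
The feasibility of $\hat\beta^\lambda$ gives
$$b^TS_nh\ge z^Tb-\lambda|b|_1=m_0.$$

Write $h=x\beta_0+h^\perp$, orthogonally in the $\Sigma$ inner product. We show that the first component contributes little. Since $|z-m_0\Sigma b|_\infty\le\lambda$, (13) gives
$$|b^T\delta|=|\beta_0^T\Sigma b|\le(|\beta_0^Tz|+\lambda|\beta_0|_1)/m_0\le CK\epsilon\sqrt n/m_0.$$
By (10), (12) and Lemma A.1,
$$|b^T(S_n\beta_0-\delta)|\le CKn^{-1/2}\{\lambda|b|_1+d(\lambda)+\epsilon\sqrt n\}\le Kn^{-1/2}m_0e^{o(L)}.$$
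As $|x|K\le\|h\|$, (23) and (24) imply $x\,b^TS_n\beta_0=o(m_0)$. Hence $b^TS_nh^\perp\ge m_0/2$.

The same bounds give $t_n|b|_1/\sqrt n=o(1)$ and $t_n|h^\perp|_1/\sqrt n=o(m_0)$. By (16), $\|b\|_S\le2$. Thus $\|h^\perp\|_S\ge m_0/4$, and (16) again gives $\|h^\perp\|\ge m_0/5$. Therefore $\sin^2\alpha\ge cm_0^2/n$.

Finally, $\Phi(-y)$ is convex for $y>0$, and $\alpha,\iota\to0$. Since $\Delta_p\asymp1$, (21) yields
$$R_\lambda-R\ge\Phi(-\Delta_p^{1/2}\cos\alpha)-R\ge cm_0^2/n.\qquad∎$$

### A.6. Proof of Theorem 2.4

Choose $\eta$ with $(1-\eta)\kappa_0^2=1$. For $\kappa^2=\kappa_0^2(\log p)/L$ we have $(n/p)^{(1-\eta)\kappa^2-1}=1/n$. Thus (a) follows from Theorem 2.2(b).

In the original units, $|h|_\infty\le\sqrt{c_0}\|h\|/\omega$. Under the condition in (b), this is less than $c_p/2$ w.h.p., and then $\mathcal A^*=\mathcal A$.

On that event the refitted direction differs from $(\beta_0)_{\mathcal A}$ by $((S_n)_{\mathcal{AA}})^{-1}z_{\mathcal A}$. Since $p_0/n\to0$, the matrix $\Sigma_{\mathcal{AA}}^{-1/2}(S_n)_{\mathcal{AA}}\Sigma_{\mathcal{AA}}^{-1/2}$ tends to the identity in operator norm, in probability. In the units of A.2, (12) gives $z_{\mathcal A}^T(\Sigma_{\mathcal{AA}})^{-1}z_{\mathcal A}=O_P(p_0)$. The refitted rule therefore has $\alpha^2=O_P(p_0/n)$. The Cauchy–Schwarz inequality on the coordinates in $\mathcal A$ gives $\iota^2=O_P(p_0/n)$. The bound (22) applies to this rule as well, and proves (b). ∎
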